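# Three growth rates for linear representations of unimodular equations under bounds propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harvey and Stuckey showed that rewriting linear integer constraints can strengthen propagation. We determine how large a rewriting must be before bounds propagation finds the true bounds of a totally unimodular system of equations. The rewriting may use new variables and arbitrary linear equations, inequalities and disequations, but it is fixed in advance and must serve for all range domains. For every class of such systems closed under grounding and eliminating variables, the worst case size on $n$ variables is polynomial, $2^{\Theta(\sqrt n)}$ or $2^{\Theta(n)}$. It is polynomial exactly when the class omits the flow equations of some grid with an extra vertex joined to all the others. The same classification holds for detecting failure. The two tasks nevertheless differ: for flows on the complete graph with $m$ vertices, their optimal sizes are $2^m$ and $2^{m/2}$ respectively, up to polynomial factors.

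**Keywords:** Bounds propagation, linear integer constraints, total unimodularity, lower bounds

## 1. Introduction

A propagation solver examines one constraint at a time, so logically equivalent models can behave very differently. Harvey and Stuckey [11] studied this effect for linear integer constraints. They proved that naming a subterm by a new variable preserves propagation, and that substituting with a two variable equation never weakens it. They also showed that a three variable substitution can help on one domain and hurt on another.

One can avoid choosing by keeping both forms. More generally, one can add many implied constraints (see [9] for a practical approach) and let them share subterms. In this paper we ask what it costs to continue until propagation misses nothing.

We study totally unimodular equations, which include network flow conservation. Linear programming computes their true integer bounds in polynomial time, so any obstacle comes from propagation itself. We prove three results.

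- **A lower bound.** Take a $k\times k$ grid and add a vertex joined to all the others. Every representation of its flow equations on which propagation always detects failure has size $2^{\Omega(k)}$.
- **A classification.** These networks are the only obstruction to polynomial size in classes closed under grounding and eliminating variables. Every such class has growth rate $n^{O(1)}$, $2^{\Theta(\sqrt n)}$ or $2^{\Theta(n)}$, and we identify which (Theorem 5).
- **A sharp separation.** On the complete graph with $m$ vertices, listing all cut equations is optimal for computing bounds, up to polynomial factors. For detecting failure, about the square root of that size is necessary and sufficient (Theorem 4).

As in the main theorems of [11], a representation must work for all domains. Our lower bounds allow arbitrary integer coefficients and any number of propagation steps. They do not cover encodings tailored to one bounded initial domain, or rewriting during search.

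The closest earlier lower bound is due to Bessiere et al. [4], who relate clausal decompositions of global constraints to monotone circuits. Their argument covers explicitly listed domains. It does not bound representations whose new variables range over huge intervals, where even deciding whether propagation fails is NP-hard [5]. Lower bounds for tropical circuits [13, 14] are also related, but concern acyclic computations without rounding. For parity constraints, Laitinen et al. [15] name partial sums to obtain complete propagation at a cost exponential in treewidth. Our polynomial case includes classes of unbounded treewidth.

Section 2 gives definitions. Section 3 constructs representations, Section 4 proves lower bounds, and Section 5 combines them. Two longer proofs appear in the appendix.

## 2. Representations and Their Strength

We use the terminology of [11]. A *primitive constraint* is a linear equation, inequality or disequation with integer coefficients. A *range domain* $D$ assigns a finite interval of integers to each variable, and is *false* if some interval is empty. Its *box* is the product of the corresponding real intervals.

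A range domain is *bounds consistent* with a conjunction if, for each primitive constraint, each endpoint of each of its variables extends to a real solution of that constraint in the box. Bounds propagation returns the largest bounds consistent subdomain, or a false domain.

A *unimodular system* $C$ is a system $Ax=0$ in which every square submatrix of $A$ has determinant $0$ or $\pm1$. Solvable systems with integer right hand sides reduce to this case by translation.

*Definition 1.* A *representation* of $C$ is a conjunction $C'$ of primitive constraints over $x$ and new variables $y$ such that $\exists y\,C'$ and $C$ are equivalent over the integers. Its *size* $|C'|$ is its number of variable occurrences.

- $C'$ is *refuting* if every non-false range domain that is bounds consistent with $C'$ contains a solution of $C$.
- $C'$ is *exact* if, in every such domain, every value of every original variable occurs in a solution of $C$ within the domain.

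An exact representation is refuting. Provided the new variables start with wide enough domains, propagation on it returns precisely the true bounds.

Let $R$ be the row space of $A$, and let $L=R^\perp$ be the solution space. A *circuit* is a nonzero $\{0,\pm1\}$ vector of $R$ whose support is minimal among nonzero vectors of $R$. A vector $g$ *conforms* to $r$ if $g_er_e>0$ whenever $g_e\ne0$. We use these standard facts [16, 18, 21].

- **(U1)** A rational subspace is the row space of a totally unimodular matrix iff each of its nonzero vectors of minimal support is a multiple of a $\{0,\pm1\}$ vector.
- **(U2)** Each vector of $R$ is a nonnegative combination of circuits conforming to it. Each integer vector of $R$ is a sum of such circuits.
- **(U3)** The supports of the circuits define a regular matroid. It determines $R$ up to negating coordinates.

EXAMPLE 1 The system $x_1+x_2+x_3=y_1\wedge x_1+x_2+x_3=y_2$ has no solution with $y_1=0$ and $y_2=1$. Yet these values, together with $x_i\in[-1..1]$, are bounds consistent. Adding the remaining circuit $y_1=y_2$ exposes the failure. □

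The next lemma is the classical cut condition for flows, stated for unimodular systems.

LEMMA 1 *A non-false range domain $D$ contains a solution of $C$ iff $\inf_D g\cdot x\le0$ for every circuit $g$. The conjunction of all equations $g\cdot x=0$, for $g$ a circuit, is exact.*

**Proof:** Necessity is clear. If the box misses $L$, separation gives $r\in R$ with $\inf_D r\cdot x>0$. Decompose $r$ by (U2). One corner of the box minimizes all the summands, so some circuit has positive infimum. If the box meets $L$, total unimodularity gives an integer point in the intersection.

Now suppose $D$ is bounds consistent with all circuits, and fix one variable to any of its values. By convexity, each circuit still has a real solution in the box. The first statement gives a solution of $C$. ■

The *flow system* of a graph has one variable for each edge, oriented arbitrarily, and requires zero net outflow at each vertex. Each circuit says that the net flow across some cut is zero.

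The *cone* over a graph adds one vertex, the *apex*, adjacent to all others. A *pyramid* is the cone over a square grid. An *apex graph* is one that can be made planar by deleting a vertex.

## 3. Constructing Small Representations

### 3.1. Sharing Subterms

There may be exponentially many circuits. We split them, as in Theorem 2 of [11], so that only a few different subterms occur.

A *form* is a linear function on $L$. Thus expressions that agree on all solutions are the same form. A *splitting* of a family of forms with sum zero is a tree of maximum degree at most three, with the members of the family on distinct leaves. Each tree edge *displays* the sums on its two sides, which are negatives of each other.

Let $\kappa(C)$ be the least size of a set $\Phi$ with the following property: for every circuit $g$, the terms $g_ex_e$ with $g_e\neq0$ have a splitting whose nonzero displayed forms lie in $\Phi$.

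LEMMA 2 *A unimodular system with $n$ variables has an exact representation of size $O(n^2+\kappa(C)^2)$. It consists of equations with unit coefficients and at most three variables. After $n$ rounds of propagation, either the domain is false or every remaining value of an original variable occurs in a solution of $C$ within the initial domain.*

**Proof:** Include the circuits with at most two variables directly. In the splittings of the others, prune unlabelled leaves and suppress nodes of degree two. Keep only the forms still displayed. They are integral on integer solutions.

Introduce one variable for each pair $\pm\varphi$, writing $v_{-\varphi}=-v_\varphi$. Add $x_e=v_\varphi$ whenever $\varphi$ is the form $x_e$. Add
$$v_\varphi+v_{\varphi'}+v_{\varphi''}=0$$
whenever the three forms sum to zero and the three variables are distinct.

The three forms at an inner node are pairwise independent, since otherwise the circuit would not have minimal support. Hence every inner node has its equation. These equations imply all circuits, and every solution of $C$ extends to them. So we have a representation of the stated size.

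Let $I_f$ be the initial real interval of $x_f$, and root the splitting of $g$ at a leaf $e$. Consider a branch with a set $P$ of $j$ leaves and sum $\varphi$. By induction, after $j$ rounds the interval of $v_\varphi$ lies in $\sum_{f\in P}g_fI_f$. After $n$ rounds, every remaining value $d$ of $x_e$ therefore satisfies
$$-g_ed\in\sum_{f\ne e}g_fI_f .$$
If the domain is not false, every circuit thus has a real solution in the initial box with $x_e=d$. (For a circuit avoiding $e$, use any of its own variables.) Apply Lemma 1. Exactness follows because propagation leaves a bounds consistent domain unchanged. ■

EXAMPLE 2 The *difference system* of a graph has the solutions $x_{uv}=p_u-p_v$. Its circuits are the cycles. Adding the terms of a cycle in order displays only forms $p_u-p_v$, so $\kappa=O(n^2)$. The flow system of a planar graph is the difference system of its dual, as exploited by Hassin [12]. Hence flows on grids have exact representations of polynomial size. □

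### 3.2. Flow Systems

To assemble graphs from parts we use hypergraphs, allowing repeated hyperedges. A *flow* on a hypergraph $\mathcal H$ assigns a number $x_{h,v}$ to each incidence $v\in h$, with sum zero at every hyperedge and at every vertex. For a vertex set $S$, put
$$t_h(S)=\sum_{v\in h\cap S}x_{h,v}.$$
These terms sum to zero. Let $\kappa^*(\mathcal H)$ be the least size of a set of forms that contains, for every $S$, the nonzero forms displayed by some splitting of the terms $t_h(S)$.

For a loopless graph, $\kappa^*$ is an upper bound on $\kappa$ of the flow system. Loops occur in no circuit and can be ignored. Write $\mathcal Q(G)$ for the hypergraph of all cliques of $G$. A *clique-sum* identifies equal sized cliques of two graphs and may then delete some of their edges.

LEMMA 3 *Let $G$ have $n$ edges and no isolated vertices. Suppose its underlying simple graph is built by clique-sums from graphs $G_t$ whose cliques have at most $\omega$ vertices and which satisfy $\kappa^*(\mathcal Q(G_t))\le K$. Then the flow system of $G$ has $\kappa=O(n(K+2^\omega))$.*

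**Proof:** The graphs $G_t$ form a tree decomposition in which neighbouring graphs intersect in a clique of both. Absorb any graph whose vertex set is contained in that of a neighbour. This leaves $O(n)$ graphs.

Assign each edge of $G$ to one $G_t$ containing it. Let $\mathcal H_t$ consist of the edges assigned to $t$, together with a hyperedge $V(G_t)\cap V(G_{t'})$ for each neighbour $t'$.

This hypergraph arises from $\mathcal Q(G_t)$ by deleting and repeating hyperedges. Deletion cannot increase $\kappa^*$, since we may set the deleted coordinates to zero. Copies of a hyperedge can be added up in a fixed order, after which their sum plays the role of the original. Therefore
$$\kappa^*(\mathcal H_t)\le K+O(2^\omega|\mathcal H_t|).$$

A flow on $G$ induces one on $\mathcal H_t$. For the hyperedge $h$ facing $t'$, let $x_{h,v}$ be the outflow of $v$ along the edges assigned to the $t'$ side of the tree. These numbers sum to zero, because any vertex outside $h$ that meets those edges has all its edges on that side.

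For each $S$, the two hyperedges belonging to $tt'$ have opposite terms. Join their leaves and erase their labels, for all $tt'$. This gives a splitting for $G$ that displays no new nonzero form. Finally, $\sum_t|\mathcal H_t|=O(n)$. ■

Call $G$ a *$k$-piece* if it has a set $W$ of at most $k$ vertices such that $G-W=G_0\cup G_1\cup\dots\cup G_p$, with $p\le k$, and the following conditions hold.

- The possibly empty graph $G_0$ is drawn in a surface of Euler genus at most $k$. Each of its triangles bounds a face that is an open disc.
- The *vortices* $G_1,\dots,G_p$ are disjoint. Each has a path decomposition with bags $B_1,\dots,B_q$ of size at most $k$, and distinct *boundary vertices* $v_i\in B_i$. These are exactly its vertices in $G_0$.
- The boundary vertices of each vortex lie in order on the rim of a closed disc that otherwise misses $G_0$. These discs are disjoint.
- Every neighbour of a vertex of $W$ lies in $W$ or in a vortex.

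PROPOSITION 1 (Dvořák and Thomas [7, Theorem 12]) *For each apex graph $H$ there is a $k$ such that every simple graph with no $H$ minor is built by clique-sums from $k$-pieces.*

The main construction is the following. It extends the use of homology for flows on surfaces [6] to pieces with vortices.

THEOREM 1 *For fixed $k$, every $k$-piece $G$ has cliques of bounded size and satisfies $\kappa^*(\mathcal Q(G))\le(|V(G)|+1)^{O(1)}$.*

**Proof:** Given in the appendix. ■

THEOREM 2 *Fix a graph $H$. Flow systems of $n$-edge graphs with no $H$ minor have $\kappa=2^{O(\sqrt n)}$. If $H$ is a simple apex graph, they have $\kappa=n^{O(1)}$.*

**Proof:** Discard isolated vertices. These graphs have treewidth $O(\sqrt n)$ [1], so they are clique-sums of graphs on $w=O(\sqrt n)$ vertices. Such a graph has at most $2^w$ cliques and $2^w$ sets $S$, so arbitrary splittings give $K=2^{O(w)}$ in Lemma 3. For the second statement, combine Proposition 1, Theorem 1 and Lemma 3. ■

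### 3.3. Sums of Systems

We pass from graphs to all unimodular systems through Seymour's decomposition, as Aprile and Fiorini [2] did for extended formulations.

A *cycle* of a binary matroid is a disjoint union of circuits. Consider binary matroids on $E_1$ and $E_2$, with $T=E_1\cap E_2$. Their *sum* is the matroid on $E_1\triangle E_2$ whose cycles are the sets $Z_1\triangle Z_2$, where the $Z_i$ are cycles agreeing on $T$. We use this operation only when $T$ is empty, a single element that is a loop of neither matroid, or a three element circuit of both.

PROPOSITION 2 (Seymour [19]) *Every regular matroid $M$ can be built by such sums, each larger than both its summands. The starting matroids are isomorphic to minors of $M$, and each is the matroid of a difference system, the matroid of a flow system, or the ten element matroid $R_{10}$.*

The sizes of two summands total at most the size of their sum plus six. Induction therefore bounds the number of starting matroids by $c(n-6)$ for $n\ge7$ elements, with $c$ a constant.

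LEMMA 4 *If the matroid of $C$ is the sum of those of $C_1$ and $C_2$, then $\kappa(C)\le\kappa(C_1)+\kappa(C_2)$.*

**Proof:** Given in the appendix. ■

## 4. Limits of Changing Representation

### 4.1. Domains that Escape Propagation

Let $C'$ be any representation of a unimodular system in which $L\ne0$ and every variable belongs to a circuit. Replace each primitive constraint $\sum_{i=1}^k a_iz_i$ op $d$ by
$$s_1=a_1z_1,\qquad s_i=s_{i-1}+a_iz_i\quad(1<i\le k),\qquad s_k\text{ op }d,$$
with fresh variables $s_i$. This *normal form* has $N\le2|C'|$ variables. It consists of unary constraints and at most $N$ homogeneous equations in two or three variables. In this section, an *equation* of the normal form means one of the latter.

The new variables of $C'$ need not be functions of $x$. We can nevertheless associate a form with each.

LEMMA 5 *There are rational forms $\varphi_z$, one for each variable of the normal form, that satisfy its equations and have $\varphi_{x_e}=x_e$. Moreover, for every $\rho$ there is an integer solution at which all unary constraints remain true when the variables with $\varphi_z\ne0$ move by real amounts of magnitude at most $\rho$.*

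**Proof:** Replace each $s\ne d$ by $s\le d-1$ or $s\ge d+1$, in all possible ways. Keep the resulting polyhedra that contain an integer point. Their integer points together project onto $L\cap\mathbb Z^n$, and their recession cones project into $L$.

One of these projected cones spans $L$. Otherwise $L\cap\mathbb Z^n$ would lie within bounded distance of finitely many proper subspaces of $L$, which is impossible. Let $P$ be the corresponding polyhedron and $K$ its recession cone. Choose a rational linear right inverse $L\to\operatorname{span}K$ of the projection, and let the $\varphi_z$ be its coordinates.

Start at an integer point of $P$ and move far along an integer vector in the relative interior of $K$. Each unary inequality of $P$ either gains arbitrarily large slack, or concerns a coordinate that vanishes on all of $K$. In the second case $\varphi_z=0$. ■

Fix a nonzero $g\in R$ with support $F$, and put
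$$L_0=\{x\in L: x_e=0\text{ for all }e\in F\}.$$
Let $\psi_z$ be the restriction of $\varphi_z$ to $L_0$. Call an equation *flat* if the $\psi_z$ of its variables span a space of dimension at most one. Call it *null* if they are all zero.

LEMMA 6 *Let $c\in\mathbb Q^N$ vanish on every variable with $\varphi_z=0$, and be nonzero on exactly one variable of $F$.*

*(a) If $c$ satisfies all flat equations, then $C'$ is not refuting.*

*(b) If $c$ satisfies all null equations, then $C'$ is not exact.*

**Proof:** Choose a Euclidean norm for linear functions on $L_0$. Put $\rho_z=M\|\psi_z\|$ for large $M$. We first build a real box that is consistent with each equation.

For (a), give $z$ the interval $[c_z-\rho_z,c_z+\rho_z]$. Consistency with $\sum a_iz_i=0$ means that, for each $j$,
$$\Big|\sum_i a_ic_i\Big|+|a_j|\rho_j\le\sum_{i\ne j}|a_i|\rho_i. \tag{1}$$
For a flat equation the first term is zero, and (1) is the triangle inequality. Any other equation has three pairwise independent $\psi_i$. The triangle inequality is then strict, so (1) holds for large $M$.

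For (b), give $z$ the interval between $0$ and $c_z$ if $\psi_z=0$, and $[-\rho_z,\rho_z]$ otherwise. In a null equation, the solutions $0$ and $c$ support all endpoints. Any other equation has at least two variables with $\psi_z\ne0$. Their endpoints are supported by the triangle inequality, with any remaining variable set to zero. The endpoints of that remaining variable are supported when $M$ is large.

In both cases, consistency is a finite system of rational linear inequalities in the $\rho_z$. We may therefore take the $\rho_z$ rational and nonnegative, still zero when $\psi_z=0$. Scale the box to have integer endpoints, and translate it by a solution from Lemma 5. All its points now satisfy the unary constraints.

By convexity, every real value in an interval has a support in each equation containing that variable. Following the chain of partial sums in both directions gives a support for the original primitive constraint. The resulting domain is therefore bounds consistent with $C'$.

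In (a), all variables of $F$ are ground and violate $g\cdot x=0$. In (b), all but one are ground, and the remaining one has two different endpoints. These cannot both satisfy $g\cdot x=0$. ■

Giving the new variables wider initial domains cannot repair either defect, because propagation is monotone.

To construct $c$, group the variables with $\psi_z\neq0$ according to proportionality of $\psi_z$. Choose a representative $z^*$ in each group, and define the *reduced form*
$$\tilde\varphi_z=\varphi_z-\lambda_z\varphi_{z^*},\qquad\text{where }\psi_z=\lambda_z\psi_{z^*}.$$
If $\psi_z=0$, put $\lambda_z=0$ and $\tilde\varphi_z=\varphi_z$.

Every reduced form vanishes on $L_0$. The reduced forms also satisfy every flat equation, since such an equation meets at most one group and has $\sum a_i\lambda_i=0$.

### 4.2. Networks with an Apex

The distance between two edges is the least distance between their ends. Call a set of edges *scattered* if its members have pairwise distance at least five.

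A *bramble* is a family of connected vertex sets, any two of which intersect or are adjacent. Its *order* is the least size of a vertex set meeting all its members.

The next proof uses a random restriction to exclude forms with large support, an idea from proof complexity [3]. Korhonen [14] similarly uses random sparse sets against tropical circuits.

LEMMA 7 *There is a constant $\gamma>0$ with the following property. Let $B$ be a simple graph with degrees between $1$ and $11$, and let $r$ be a positive integer. Suppose that deleting the ends of any scattered set leaves a bramble of order greater than $6r$. Then every refuting representation $C'$ of the flow system of the cone over $B$ satisfies*
$$4|C'|^2\,(|E(B)|+1)\ge2^{\gamma r}.$$

**Proof:** Arbitrary values on $E(B)$ extend uniquely to a flow on the cone. Each form thus has a unique coefficient vector on $E(B)$, and hence a support.

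For fixed $z,z'$, the support of $\varphi_z-\lambda\varphi_{z'}$ takes at most $|E(B)|+1$ values as $\lambda$ varies. Call all these sets *candidates*. There are at most $N^2(|E(B)|+1)$ of them.

Mark each edge independently with probability $1/2$. Let $Q$ contain the marked edges that have no other marked edge within distance four. Then $Q$ is scattered.

Let the constant $\beta$ bound the number of edges within distance nine of an edge. Each edge belongs to $Q$ with probability at least $2^{-\beta}$. These events are independent for edges at pairwise distance at least ten, and any $r$ edges include at least $r/\beta$ such edges. So $Q$ misses a given set of at least $r$ edges with probability at most
$$(1-2^{-\beta})^{r/\beta}=2^{-\gamma r},$$
which defines $\gamma$.

Suppose the stated inequality fails. Then we can fix a $Q$ meeting every candidate of size at least $r$. Let $S$ consist of the vertices of $B$ that are not ends of edges of $Q$. Let $g$ be the cut equation of $S$ in the cone.

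The space $L_0$ contains the flow around the triangle formed by the apex and any edge of $Q$. The support of a reduced form therefore misses $Q$. Being a candidate, it has fewer than $r$ edges.

Take a bramble of order greater than $6r$ in $B[S]$. Let $J$ be the component containing it, and fix a vertex $s_0$ of $J$. Since $L_0$ contains the flows around cycles of $J$, the coefficients of $\tilde\varphi_z$ on $J$ have the form $p_z(u)-p_z(v)$. The potential $p_z$ is unique up to a constant.

Some bramble members avoid all ends of the support of $\tilde\varphi_z$. They are connected and touch each other, so $p_z$ has one value on all of them. Normalize that value to zero, and put $c_z=p_z(s_0)$.

For a flat equation, $\sum a_ip_i$ is constant on $J$. The supports involved have fewer than $6r$ ends in total, so one bramble member avoids them all. The constant is therefore zero, and $c$ satisfies the equation.

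Clearly $c_z=0$ if $\varphi_z=0$. An edge of $B$ crossing the cut has potential zero. The edge from the apex to $v\in S$ has potential $\pm\mathbf 1_{\{v\}}$ on $J$. Hence the edge from the apex to $s_0$ is the only cut variable on which $c$ is nonzero. By Lemma 6(a), $C'$ is not refuting. ■

THEOREM 3 *Every refuting representation of the flow system of the $k\times k$ pyramid has size $2^{\Omega(k)}$. There are also flow systems with at most $n$ variables whose refuting representations all have size $2^{\Omega(n)}$.*

**Proof:** Delete the ends of a scattered set from the grid. Within a strip of three rows, each deleted edge occupies at most two consecutive columns and leaves one row free. Different deleted edges are separated in the strip by an untouched column. The strip therefore still contains a path from left to right.

We obtain $\lfloor k/3\rfloor$ disjoint horizontal paths, and likewise vertical ones. The unions of one horizontal and one vertical path form a bramble of order at least $\lfloor k/3\rfloor$. Apply Lemma 7.

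For the second statement, take a cubic expander $X$ on $q=\Theta(n)$ vertices. It has treewidth $\Omega(q)$ [10], and hence a bramble of order $\Omega(q)$ [20]. Form $B$ by replacing each vertex with a triangle and each edge with a $K_{3,3}$. All degrees are $11$, and the cone has $O(q)$ edges. A scattered set removes at most two vertices from each triangle, so a copy of $X$ survives. Apply Lemma 7 again. ■

### 4.3. Complete Networks

For clausal decompositions, a failure detector can be turned into a full propagator at a cost factor linear in the number of input literals [4, Theorem 1]. For linear representations, no factor polynomial in the number of variables suffices.

THEOREM 4 *Consider the flow system of $K_m$.*

*(a) The smallest exact representation has size $\Omega(2^m/m^7)$ and $O(m^22^m)$.*

*(b) The smallest refuting representation has size $\Omega(2^{m/2}/m^5)$ and $O(m^22^{m/2})$.*

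**Proof:** *Upper bounds.* For (a), list the circuits. For (b) we turn cuts into cycles, in the spirit of Williams' reduction from cuts to triangles [22].

Number the vertices modulo $m\ge3$, put $h=\lfloor m/2\rfloor$, and define windows $W_i=\{i,\dots,i+h\}$. Assign each edge to one window containing both its ends. Keep the original system. For every $i$ and $Y\subseteq W_i$, add
$$p_{i,Y-\{i\}}-p_{i-1,Y-\{i+h\}}=f_i(Y). \tag{2}$$
Here the $p$ variables are new, and $f_i(Y)$ is the net flow from $Y$ to $W_i-Y$ along edges assigned to $W_i$.

Every flow extends to these equations. Let $p_{i,X}$ be the sum, over $v\in X$, of the outflow of $v$ along edges assigned to $W_{v-h},\dots,W_i$. Equation (2) then follows from conservation at $i$.

Given a cut $S$, take $Y=S\cap W_i$ for each $i$. Bounds consistency of (2) gives
$$\inf_D p_{i,Y-\{i\}}\ge\inf_D p_{i-1,Y-\{i+h\}}+\inf_D f_i(Y).$$
Summing over $i$ cancels the $p$ terms. The $f_i(Y)$ use disjoint variables and add up to the flow across the cut, so that flow has infimum at most zero. By Lemma 1 the representation is refuting.

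*Lower bounds.* Let $g$ be the cut equation of a set $S$, where $S$ and its complement $\bar S$ each have at least three vertices. A form vanishing on $L_0$ is a combination of cut variables. It is thus given by a matrix on $S\times\bar S$, unique up to adding a constant to all entries.

Call a matrix *thin* if the vertices can be partitioned into three blocks, each meeting both $S$ and $\bar S$, so that entries between different blocks are zero. The zero matrix is thin, as is any matrix with one nonzero entry.

A form has at most one thin matrix. Suppose two thin matrices differed by a nonzero constant. Then each pair in $S\times\bar S$ would share a block in one of the two partitions. Choose $u_1,u_2,u_3\in S$ in different blocks of the first. Each $v\in\bar S$ shares its block of the second partition with at least two $u_i$. So all of $\bar S$ lies in one block, a contradiction.

For a space $V$ of forms, call $S$ *bad* if $V$ vanishes on $L_0$ but no single partition gives thin matrices for all of $V$. We claim that only $O(m^7)$ sets are bad.

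If more than $\sum_{i\le7}\binom mi$ sets are bad, they shatter eight vertices, by Sauer's lemma [17]. In particular there are bad sets $S,S',S''$ whose eight Venn regions are all nonempty.

Take a form in $V$ and its matrix for $S$. The form vanishes on triangles inside $S'$, so the matrix is constant on $(S\cap S')\times(\bar S\cap S')$. The same holds with $\bar S'$, $S''$ or $\bar S''$ in place of $S'$. The two rectangles from $S'$ each intersect both rectangles from $S''$, so all four constants agree.

Subtract this constant. Nonzero entries now join only opposite Venn regions. The four pairs of opposite regions form four blocks, each meeting $S$ and $\bar S$. Merging two gives a partition that works for all of $V$. This contradicts the badness of $S$ and proves the claim.

For a given $S$, fix one position in $S\times\bar S$. Let $c_z$ be that entry of the thin matrix of $\tilde\varphi_z$, or zero if it has none. Then $c$ meets the two initial conditions of Lemma 6. It also satisfies any flat equation whose reduced forms have thin matrices with a common partition. Indeed, the corresponding combination of matrices is thin and represents the zero form, so it is zero.

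For each equation $q$, let $V_q$ be the span of its forms $\varphi_z$. Unless $N=\Omega(2^m/m^7)$, some $S$ is bad for no $V_q$. Then $c$ satisfies all null equations, and Lemma 6(b) proves (a).

For (b), also consider the spaces
$$\{\varphi\in V_q+\operatorname{span}(\varphi_z):\varphi(\tau)=0\},$$
where $z$ is a variable and $\tau$ is a unit flow around a triangle. There are $O(N^2m^3)$ spaces in all. Unless $N^2=\Omega(2^m/m^{10})$, some $S$ is bad for none.

Let $q$ be flat but not null, with representative $z^*$. The forms in $V_q+\operatorname{span}(\varphi_{z^*})$ that vanish on $L_0$ make up a subspace of codimension one. Since triangles span $L_0$, this subspace is one of those listed. It contains the reduced forms of $q$. Hence $c$ satisfies all flat equations, and Lemma 6(a) proves (b). ■

## 5. The Classification

Identify unimodular systems that have the same solutions up to renaming and negating variables. Call a class *closed* if it is preserved by *grounding* a variable (substituting zero for it) and by *eliminating* a variable (projecting it away). These operations are contraction and deletion in the matroid.

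THEOREM 5 *Let $\mathcal U$ be a closed class of unimodular systems. Let $s(n)$ be the least number such that every member with at most $n$ variables has an exact representation of size at most $s(n)$.*

*(a) If $\mathcal U$ omits the flow system of some pyramid, then $s(n)\le n^{O(1)}$.*

*(b) If it contains those of all pyramids but omits some flow system, then $s(n)=2^{\Theta(\sqrt n)}$.*

*(c) If it contains all flow systems, then $s(n)=2^{\Theta(n)}$.*

*The same statements hold for refuting representations. The implied constants may depend on $\mathcal U$.*

**Proof:** The lower bounds are Theorem 3. Listing the circuits gives size $O(n2^n)$, which completes (c).

Suppose $\mathcal U$ omits the flow system of $H$, and decompose a member by Proposition 2. By closure and (U3), every starting flow system belongs to $\mathcal U$, so its graph has no $H$ minor. Theorem 2 bounds its $\kappa$ by $2^{O(\sqrt n)}$, and by a polynomial if $H$ is a pyramid.

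Difference systems have $\kappa=O(n^2)$, and $R_{10}$ contributes a constant. There are $O(n)$ starting systems. Lemmas 4 and 2 now give the upper bounds in (a) and (b). ■

## 6. Conclusion

For closed classes of unimodular equations, pyramids mark the limit of what a fixed linear representation of polynomial size can achieve on all range domains. Below that limit, implied equations with shared subterms give exact bounds in linearly many rounds. Beyond it, inequalities, disequations, large coefficients and rounding do not suffice even to detect every failure.

The solver of [11] also substitutes two variable equations that appear during search. Such substitutions can cancel terms within a long constraint, which our lower bound does not account for. Whether they move the boundary in Theorem 5 remains open.

## Appendix

THEOREM 1 *For fixed $k$, every $k$-piece $G$ has cliques of bounded size and satisfies $\kappa^*(\mathcal Q(G))\le(|V(G)|+1)^{O(1)}$.*

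**Proof:** All constants may depend on $k$. Discard empty vortices. If $G_0$ has at most four vertices, then $G$ has bounded size and we are done. Otherwise $G_0$ contains no $K_4$, since its four triangular faces would cover the surface.

**Part A. Enlarging the hypergraph.**

Remove the interiors of the vortex discs. Add vertices and edges to extend $G_0$ to a simplicial triangulation of the remaining surface, with $O(|V(G)|)$ vertices. Do this without subdividing original edges, and leave intact the triangular faces that contain no vortex disc. From now on $G_0$ denotes this triangulation.

Each new rim vertex becomes a boundary vertex. Its bag consists of itself and the intersection of the two original bags between which it is inserted. If it comes after the last original bag, its bag is just itself.

Add a new vertex $a$ to $W$. Make $W$ a clique, and make $W\cup B_i$ a clique for every bag. Call the resulting graph $G'$.

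Let $Z$ consist of $W$, the vortex vertices, and the neighbours in $G_0$ of boundary vertices. Define a hypergraph $\mathcal K$ with two kinds of members:

- *inner* members are the cliques of $G'[Z]$;
- *outer* members are the vertices, edges and faces of the triangulation that are not contained in $Z$.

Suppose a clique of $G$ has a vertex outside $Z$. Then all its vertices are non-boundary vertices of $G_0$, so it is a vertex, an edge or an intact triangular face. Thus $\mathcal Q(G)\subseteq\mathcal K$, and it suffices to bound $\kappa^*(\mathcal K)$.

We will use the following property.

$(*)$ *Deleting $O(1)$ vertices from $G'[Z]$ leaves $O(1)$ components.*

The rims break into $O(1)$ connected parts. A surviving boundary vertex is adjacent to what remains of its bag and of its neighbourhood in $G_0$. A deleted boundary vertex has a bag of bounded size, and its neighbours in $G_0$ lie on a path in $Z$, which breaks into $O(1)$ parts. Together with $W$, this accounts for all of $Z$.

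**Part B. Describing a form.**

Fix a vertex set $S$. A member of $\mathcal K$ is *cut* if it meets both $S$ and its complement. Other members have zero terms and can be attached anywhere in a splitting.

For a set $P$ of cut members, write $\varphi_{P,S}=\sum_{h\in P}t_h(S)$. Its *frontier* lists the pairs $(e,h)$ such that $e$ is a cut edge contained in $h\in\mathcal K$ and exactly one of $e,h$ lies in $P$. For each pair, it also records which one lies in $P$ and which end of $e$ lies in $S$.

We claim that each frontier belongs to only polynomially many forms, even as $S$ varies.

For $e=uv\subsetneq h$, define a flow $f_{e,h}$ by
$$x_{h,u}=x_{e,v}=1,\qquad x_{h,v}=x_{e,u}=-1,$$
with all other coordinates zero. Then
$$\varphi_{P,S}(f_{e,h})=(\mathbf 1_P(h)-\mathbf 1_P(e))\,(\mathbf 1_S(u)-\mathbf 1_S(v)).$$
The frontier determines all these values.

Modulo the flows $f_{e,h}$, every flow on $\mathcal K$ is an ordinary flow on $G'$, and the flow around a triangle belonging to $\mathcal K$ is zero. Triangles through $a$ let us reroute every edge outside $G_0$ through $a$. After this rerouting, conservation forces zero flow on edges from $a$ to non-boundary vertices. The triangles $av_iv_{i+1}$ then leave only one edge from $a$ to each rim.

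Flows on $G_0$ modulo its faces form the first homology of a surface with boundedly many handles, crosscaps and holes. This has bounded dimension. Hence the $f_{e,h}$, together with $O(1)$ fixed cycles of $G'$, span all flows on $\mathcal K$. On each such cycle, $\varphi_{P,S}$ takes an integer value of magnitude at most $|V(G')|$. This proves the claim.

It remains to find splittings that use polynomially many frontiers in total.

**Part C. A tree decomposition for each cut.**

An outer cut edge is properly contained in exactly two members, both outer faces. A cut face contains exactly two cut edges. The outer cut members therefore form disjoint *strands*, alternating between faces and edges.

A strand is either cyclic or a path beginning and ending with faces. In the second case, the remaining cut edge at each end is inner. Call these its *end edges*.

Form $Y_S$ from $G'[Z]$ by making the vertices of the end edges of each non-cyclic strand into a clique. We show that $Y_S$ has bounded treewidth.

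Take the subgraph of $G_0$ induced by its vertices in $Z$, and subdivide every edge by a midpoint. For each non-cyclic strand, join the midpoints of its end edges by an edge drawn along the strand. The resulting graph $\Gamma$ is embedded in the surface.

Put a new vertex in each vortex disc, adjacent to its boundary vertices. Every vertex of $\Gamma$ is within distance three of one of these at most $k$ vertices. Each component of the enlarged graph thus has bounded diameter. Bounded genus and bounded diameter imply bounded treewidth [8], so $\Gamma$ has bounded treewidth.

For $u\in Z-W$, define its *core* to be $\{v_i:u\in B_i\}$ if $u$ lies in a vortex, and $\{u\}$ otherwise. Let $\Gamma_u$ consist of the core, the midpoints adjacent to it, and the midpoints joined to those by a strand edge.

Each $\Gamma_u$ is connected. Each vertex of $\Gamma$ belongs to $O(1)$ of these sets, because bags are bounded and a midpoint meets at most two strand edges. If $u,v\notin W$ are adjacent in $Y_S$, then $\Gamma_u$ and $\Gamma_v$ intersect.

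In a tree decomposition of $\Gamma$, replace each bag by $W$ together with all $u$ for which $\Gamma_u$ meets that bag. This gives a tree decomposition of $Y_S$ of bounded width. In particular, all members of $\mathcal K$ have bounded size.

**Part D. The splittings.**

An *item* is an inner cut member or a strand. The *scope* of an inner member is its vertex set. The scope of a strand is the set of vertices of its end edges, and is empty for a cyclic strand. Every scope is a clique of $Y_S$.

Choose a tree decomposition of $Y_S$ with bounded width and maximum degree three, in which each item has its own leaf whose bag contains its scope. Expand the leaf of each strand into a tree that adds up its members in order. This is our splitting for $S$.

An edge inside such an expansion separates off a single member or an initial segment of a strand. Its frontier has at most two pairs, so there are polynomially many possibilities.

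Now consider an edge of the tree decomposition. Let $X$ be the intersection of the bags at its ends, and let $P$ contain the members on one side.

If $(e,h)$ is in the frontier, then $e$ is inner, because an outer edge shares a strand with both its faces. The item containing $h$ has $e$ in its scope. Both ends of $e$ thus occur on both sides of the tree edge, so $e\subseteq X$.

The vertices of each component of $G'[Z]-X$ occur on just one side. An inner cut member not contained in $X$ lies on the side of any of its vertices outside $X$. The frontier is therefore determined by:

- the sets $X$ and $S\cap X$;
- which members contained in $X$ belong to $P$;
- which outer faces having an edge within $X$ belong to $P$;
- the side of each component of $G'[Z]-X$.

There are polynomially many choices of $X$. By $(*)$, the remaining information takes $O(1)$ bits. So polynomially many frontiers occur over all $S$, and Part B completes the proof. ■

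LEMMA 4 *If the matroid of $C$ is the sum of those of $C_1$ and $C_2$, then $\kappa(C)\le\kappa(C_1)+\kappa(C_2)$.*

**Proof:** Let $R_1,R_2$ be the row spaces, extended by zeros to $E_1\cup E_2$. If $|T|=3$, negate coordinates so that the vector $\tau=(1,1,1)$ supported on $T$ lies in both. Let $R$ consist of the vectors of $R_1+R_2$ that vanish on $T$.

We claim that every nonzero $r\in R$ of minimal support is a multiple of one of the following:

- a circuit of some $R_i$ that avoids $T$;
- a sum $g_1+g_2$ of circuits of $R_1$ and $R_2$ that meet $T$ in the same single element, with opposite signs.

Write $r=r_1+r_2$ with $r_i\in R_i$. If $|T|=3$, transfer a multiple of $\tau$ between the summands to make their median entry on $T$ zero. If both now vanish on $T$, minimality gives the first case.

Otherwise choose $t\in T$ where they are nonzero. By (U2), there are circuits $g_i$ conforming to $r_i$ and containing $t$.

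Neither contains a second element of $T$. If $g_i$ did, its entries on $T$ would be $(1,-1,0)$ in some order, and those of $g_i+\tau$ would be $(2,0,1)$. Write $g_i+\tau$ as a sum of conforming circuits. Two summands use the first coordinate, and at least one of them avoids the third. Its support lies strictly inside that of $g_i$, a contradiction.

So $g_1+g_2$ belongs to $R$. It is nonzero because $t$ is not a loop, and its support lies within that of $r$. Minimality proves the claim.

By (U1), $R$ defines a unimodular system, and its circuits are cycles of the matroid sum. Conversely, take a cycle $Z_1\triangle Z_2$ of the sum. Replacing both $Z_i$ by $Z_i\triangle T$ if necessary, assume that they meet $T$ in at most one element. They support $\{0,\pm1\}$ vectors of $R_1$ and $R_2$, which can be signed to cancel on $T$. By (U2), $Z_1\triangle Z_2$ is a cycle of the matroid of $R$. Hence, by (U3), we may take $R$ to be the row space of $C$.

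For a circuit of the first kind, keep its splitting. For one of the second kind, join the splittings of $g_1$ and $g_2$ at their leaves for $t$, and erase those two labels.

The joint solution space of $C_1$ and $C_2$ projects onto the solution space of $C$. On that joint space, each form now displayed equals one displayed for $C_1$ or $C_2$. Thus at most $\kappa(C_1)+\kappa(C_2)$ nonzero forms occur. ■
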